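# Optimally Centered Emphatic Temporal-Difference Learning: Exact Local Efficiency Bounds under Limited Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Emphatic TD (ETD) gets its stability and projection geometry from a follow-on trace whose variance can be large. Centered variants keep the trace and add auxiliary state. We determine, in the local minimax sense, how much variance a small auxiliary state can remove.

Fix any finite ergodic off-policy prediction problem with known policies, and append an $N$-valued label to its state. Consider all environments whose kernel is within a factor $1\pm\eta$ of the one in which the label is pure noise. The task is to estimate a linear functional of the ETD fixed point in one pass over $T$ steps, with $N=o(T/\log^2T)$. We let $T\to\infty$ and then $\eta\to0$.

With order $N\log T$ bits of memory, the optimal variance is the Markov efficiency bound, which involves only the conditional mean of the trace. With $o(N/\log^2N)$ bits, no algorithm beats the bound obtained by replacing this conditional mean with the trace itself. That bound can be infinite. When the trace has finite variance, a centered ETD estimator tuned to the given problem attains it, with the exact constant, using $O(\log T)$ bits. The lower bound rests on a general Fisher information inequality for limited-memory learners that observe a randomly labeled Markov chain.

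## 1 Introduction

Off-policy prediction with function approximation must control divergence, approximation error and variance together. ETD addresses the first two by weighting each update with a follow-on trace $F_t$ (Sutton et al., 2016). Its fixed point depends on the trace only through $\mathbb E[F_t\mid S_t]$. The remaining randomness in $F_t$ therefore looks like avoidable noise, and its variance can be infinite.

Many methods act on this noise directly. They shorten the trace's decay (Hallak et al., 2016), truncate or restart it (Zhang and Whiteson, 2022; Guan et al., 2022), or learn its conditional mean (Jiang et al., 2022). Chen et al. (2026) instead leave the trace intact and center the update with an auxiliary scalar. They show that this can make the key matrix indefinite, and their Regularized ETD (RETD) restores definiteness. Their analysis concerns the mean dynamics. It leaves open how much variance centering can remove, and whether a more elaborate auxiliary recursion could remove more.

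We answer these questions by treating every auxiliary recursion, learned emphasis or replay buffer as memory. The variance of the emphatic update splits into three parts:

- The first is removed by a suitable centering term, at almost no cost in memory.
- The second comes from $\operatorname{Var}(F_t\mid S_t)$. Removing any fixed fraction of it requires memory nearly proportional to the number of states.
- The third cannot be removed.

These are local minimax statements around each finite ergodic problem, after a label has been appended to its state. In this sense, when the trace has finite variance, centering achieves all the variance reduction available to a small learner.

The closest statistical work is that of Kallus and Uehara (2022). They show that efficiency bounds for off-policy evaluation involve products of importance ratios in non-Markov models, and marginal density ratios in Markov models. All our environments are Markov and fully observed, and the same gap reappears as a consequence of limited memory. Foster et al. (2022) and Jia et al. (2024) prove lower bounds by hiding structure behind so many states that few are revisited. Here the expected number of visits to every state tends to infinity.

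Our lower bound builds on ideas from estimation under communication and memory constraints (Hadar et al., 2019; Barnes et al., 2020; Wu et al., 2026). The closest argument is in a recent paper on streaming entropy estimation (arXiv:2612.32352). For independent samples, it reveals hidden orientations after the pass and bounds Fisher information block by block. We need such a bound for Markov data with side observations, with coefficient exactly one on the information in those observations.

We make three contributions. First, we identify the optimal centering term for ETD. Second, we prove an information inequality for limited-memory learners that holds for any smooth finite hidden Markov family with fixed support. Third, we obtain exact efficiency constants on both sides of a memory threshold, which we locate up to logarithmic factors.

## 2 Preliminaries

The *base problem* has finite state and action sets $\mathcal S,\mathcal A$, a kernel $p(r,s'\mid s,a)$ with finitely many reward values, and a discount $\gamma\in(0,1)$. The target and behavior policies are $\pi$ and $\mu$, with state transition matrices $P_\pi$ and $P_\mu$. Write $d_\mu$ for the stationary behavior distribution, $\phi_t=\phi(S_t)$ for the features, and $\rho_t=\pi(A_t\mid S_t)/\mu(A_t\mid S_t)$.

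The follow-on trace is
$$F_0=1,\qquad F_{t+1}=1+\gamma\rho_tF_t .$$
Population quantities use its stationary version $F_t=\sum_{j\ge0}\gamma^j\rho_{t-1}\cdots\rho_{t-j}$, whose mean is $1/(1-\gamma)$. Let $F_t^{(k)}$ be the sum over $j\le k$. With $f=(I-\gamma P_\pi^\top)^{-1}d_\mu$, the expected emphasis is
$$\bar F(s)=\mathbb E[F_t\mid S_t=s]=f(s)/d_\mu(s).$$

A *cumulant* is a function $g_t=g(S_t,A_t,R_{t+1},S_{t+1})$. Its value functions under $\pi$ satisfy
$$Q(s,a)=\mathbb E[g_t+\gamma q(S_{t+1})\mid s,a],\qquad q(s)=\sum_a\pi(a\mid s)Q(s,a).$$
Its *emphatic average* is $\Psi(g)=\mathbb E[F_t\rho_tg_t]=d_\mu^\top q$. The ETD fixed point is $\theta^*=\mathbf A^{-1}\mathbf b$, where
$$\mathbf A=\Psi\big(\phi_t(\phi_t-\gamma\phi_{t+1})^\top\big),\qquad \mathbf b=\Psi(\phi_tR_{t+1}).$$
The matrix $\mathbf A$ is positive definite when $d_\mu>0$ and the features have full column rank (Sutton et al., 2016).

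We estimate $\psi=u^\top\theta^*$ for a fixed vector $u$. This covers a coordinate of $\theta^*$, a prediction at a state, and, with a constant feature, the policy value $d_\mu^\top v_\pi$. The relevant cumulant is
$$g^*_t=u^\top\mathbf A^{-1}\phi_t\delta_t,\qquad \delta_t=R_{t+1}+(\gamma\phi_{t+1}-\phi_t)^\top\theta^* .$$

## 3 Optimally Centered Emphatic Temporal-Difference Learning

### 3.1 The key identity

For a cumulant $g$, let $w$ solve the Poisson equation $w-P_\mu w=q-\Psi(g)$. Put $W(s,a)=\mathbb E[w(S_{t+1})\mid s,a]$ and
$$
\begin{aligned}
\varepsilon_t&=g_t+\gamma q(S_{t+1})-Q(S_t,A_t),\\
\zeta_t&=w(S_{t+1})-W(S_t,A_t),\\
\nu_t&=W(S_t,A_t)-(P_\mu w)(S_t).
\end{aligned}
$$
Define the *transition noise* and the *centering term* by
$$D_t=F_t\rho_t\varepsilon_t+\zeta_t,\qquad \Omega_t=F_t\big(\rho_tQ(S_t,A_t)-q(S_t)\big)+\nu_t .$$

**Proposition 1.** With $H_t=(F_t-1)q(S_t)+w(S_t)$, every trajectory satisfies
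$$F_t\rho_tg_t-\Psi(g)=D_t+\Omega_t+H_t-H_{t+1}.\tag{1}$$
In any environment where $A_t\sim\mu(\cdot\mid S_t)$, the term $\Omega_t$ has mean zero given the history before $A_t$. In the base problem, $D_t$ has mean zero given that history and $A_t$.

*Proof.* Since $\gamma\rho_tF_t=F_{t+1}-1$,
$$D_t+\Omega_t=F_t\rho_tg_t+H_{t+1}-F_tq(S_t)-(P_\mu w)(S_t).$$
By the Poisson equation, the last two terms equal $-H_t-\Psi(g)$. The conditional means follow from the definitions. ∎

The centered emphatic estimator is
$$\widehat\Psi(g)=\frac1T\sum_{t<T}\big(F_t\rho_tg_t-\Omega_t\big).\tag{2}$$
The first part of $\Omega_t$ is the doubly robust control variate of Jiang and Li (2016), written with a trace. The second part accounts for sampling the interest distribution $d_\mu$. Because $\Omega_t$ has mean zero in every environment, subtracting it leaves the fixed point unchanged.

### 3.2 Two variances

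For $g=g^*$, define
$$V_{\rm trace}=\mathbb E\big(F_t\rho_t\varepsilon_t+\zeta_t\big)^2,\qquad V_{\rm state}=\mathbb E\big(\bar F(S_t)\rho_t\varepsilon_t+\zeta_t\big)^2 .$$
The second is always finite. Given $S_t$, the trace is independent of the next action and transition, so
$$V_{\rm trace}=V_{\rm state}+\mathbb E\big[(F_t-\bar F(S_t))^2\rho_t^2\varepsilon_t^2\big].\tag{3}$$
If $\mathbb EF_t^2<\infty$, identity (1) shows that the uncentered update has long-run variance $V_{\rm trace}+\mathbb E\Omega_t^2$. Centering removes $\mathbb E\Omega_t^2$. The remaining question is whether the last term of (3) can also be removed. This term vanishes on-policy.

### 3.3 A two-state analysis

Take the two-state chain of Chen et al. (2026), with features $(1,0.6)$ and $\gamma=0.9$. The target policy always moves to the second state, and the behavior policy does so with probability $x$. Let the rewards be independent fair signs, and let $u=1$.

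Here $\theta^*=0$, $\zeta_t=\Omega_t=0$, and $\varepsilon_t=\phi_tR_{t+1}/\mathbf A$ with $\mathbf A=0.46(1-x)+0.036(9+x)$. The trace equals one in the first state. Its second moment is $19/(1-0.81/x)$ for $x>0.81$ and is infinite otherwise. Hence
$$V_{\rm state}=\frac{1-x+0.36(9+x)^2/x}{x\mathbf A^2},\qquad V_{\rm trace}=\frac{1-x+0.36(\mathbb EF_t^2-1+x)}{x\mathbf A^2}.$$

| $x$ | $V_{\rm state}$ (rounded) | $V_{\rm trace}$ (rounded) |
|---|---|---|
| 0.95 | 272 | 336 |
| 0.85 | 270 | 954 |
| 0.50 | 400 | $\infty$ |

## 4 Learning with Limited Memory

Function approximation is used when the state contains more detail than the learner can tabulate. We model this detail by an observed label $Y_t\in[N]$, so that the full state is $X_t=(S_t,Y_t)$. Policies and features depend only on $S_t$.

For $0<\eta\le1/2$, let $\mathcal M(N,\eta)$ consist of all kernels $\tilde p$ satisfying
$$(1-\eta)\frac{p(r,s'\mid s,a)}N\le\tilde p(r,s',y'\mid s,y,a)\le(1+\eta)\frac{p(r,s'\mid s,a)}N .\tag{4}$$
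The initial law is $d_\mu\otimes\mathrm{Unif}[N]$. Each member is a fully observed MDP with its own ETD fixed point and target $\psi(\tilde p)$.

An *$m$-bit learner* keeps a state $M_t\in\{0,1\}^m$, initialized from $X_0$ and updated by
$$M_t=\Gamma_t(M_{t-1},A_{t-1},R_t,X_t).$$
Its output $\hat\psi$ is a function of $M_T$. All these maps are arbitrary. They may depend on $T,N,\eta$, the base problem, and an independent random seed. The model includes finite-precision RETD with any schedule for its stepsize and regularizer. The minimax risk is
$$\mathcal R(T,N,m,\eta)=\inf_{m\text{-bit learners}}\ \sup_{\tilde p\in\mathcal M(N,\eta)}\mathbb E_{\tilde p}\big(\hat\psi-\psi(\tilde p)\big)^2 .$$

## 5 Theoretical Analysis

**Assumption 1 (Base problem).** The chain $P_\mu$ is irreducible and aperiodic, $\mu(a\mid s)>0$ for all $s,a$, and the feature matrix has full column rank.

**Assumption 2 (Growth).** The label count $N=N_T\ge2$ is a power of two with $N\log^2T/T\to0$, and $m=m_T\ge1$.

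Let $\underline V(\eta)$ and $\overline V(\eta)$ be the lower and upper limits of $T\,\mathcal R(T,N_T,m_T,\eta)$ as $T\to\infty$. Both are nondecreasing in $\eta$.

**Theorem 2 (Efficiency under a memory constraint).** Under Assumptions 1 and 2, there is a constant $C_0$, depending only on the base problem, such that the following hold.

1. If $m\log^2N/N\to0$, then $\underline V(\eta)\ge V_{\rm trace}$ for every $\eta$. This includes the case $V_{\rm trace}=\infty$.
2. If $\mathbb EF_t^2<\infty$ and $m\ge C_0\log T$, then $\lim_{\eta\downarrow0}\overline V(\eta)\le V_{\rm trace}$. A learner built from (2), which ignores the labels, achieves this bound.
3. For every memory size and every $\eta$, $\underline V(\eta)\ge V_{\rm state}$. If $m\ge C_0N\log T$, then $\lim_{\eta\downarrow0}\overline V(\eta)=V_{\rm state}$.

For example, suppose $N\asymp\sqrt T$ and the trace has finite variance. Increasing memory from $C_0\log T$ to $N^{0.99}$ bits then leaves the optimal constant unchanged. Increasing it to $C_0N\log T$ bits removes the entire last term of (3).

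**Corollary 3 (Infinite variance).** Under Assumptions 1 and 2, suppose $\mathbb EF_t^2=\infty$ and $\mathbb E[\rho_t^2\varepsilon_t^2\mid S_t=s]>0$ for all $s$. If $m=o(N/\log^2N)$, then $T\mathcal R\to\infty$ for every $\eta$. If $m\ge C_0N\log T$ and $\eta$ is small enough, then $T\mathcal R$ stays bounded.

*Proof.* The hypotheses give $V_{\rm trace}=\infty$. Apply parts 1 and 3. ∎

The main tool is not specific to emphasis. Write $\mathcal I(\cdot)$ for Fisher information about a real parameter $\tau$.

**Theorem 4 (Information retained by a limited memory).** Let $(O_t,Z_t)$ be a finite Markov chain with $Z_t\in\mathcal Z$ and an initial law independent of $\tau$. Suppose its transition probabilities are continuously differentiable in $\tau$, have fixed support, and have logarithmic derivatives bounded by $\Lambda$.

Independently, let $I_t$ be i.i.d. uniform on $[K]$, and let $\Pi$ be a uniformly random bijection from $\mathcal Z\times[K]$ to a set of labels. A deterministic $m$-bit learner, $m\ge1$, reads $(O_t,\Pi(Z_t,I_t))$ for $0\le t\le T$. Then for every integer $B$ dividing $T$,
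$$\mathcal I(\Pi,M_T)\le\mathcal I(O_{0:T},Z_0,Z_B,Z_{2B},\dots,Z_T)+C\Lambda^2B^4\,m\Big(1+\frac TK\Big)\log^2(2K),$$
where $C$ is an absolute constant.

Given $\Pi$, each label determines $Z_t$. Yet for fixed $B$ and $\Lambda$, with $K\le T$ and $m=o(K/\log^2K)$, the labels contribute only $o(T)$ information beyond seeing $Z_t$ once every $B$ steps. This holds even when $\Pi$ is disclosed at the end.

*Proof sketch.* For Theorem 4, symmetrization writes the missing score as a sum of random signs, each choosing between two hidden paths. Until a label repeats, the bijection encrypts these signs. A dyadic decomposition bounds the contribution of repeats at each time scale.

For Theorem 2, we hide a weak signal in the labels. Its conditional mean, given the unlabeled trajectory, is the truncated follow-on trace. Perturbing the kernel along this signal gives a Markov family that a small learner cannot exploit any better than a history-dependent one. The upper bounds use (2) and a tabular estimator. Complete proofs are in Appendices A and B.

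### Scope and limitations

The proofs use only that $\mathbf A$ and $\mathbf b$ are emphatic averages and that $\mathbf A$ is invertible. In every environment, $\mathbb E\phi_t=\Psi(\phi_t-\gamma\phi_{t+1})$ and $1+c=\Psi((1-\gamma)(1+c))$, so the entries of RETD's key matrix are also emphatic averages. For small $\eta$, Theorem 2 therefore applies to the RETD equilibrium, with the corresponding cumulant, whenever that matrix is nonsingular.

The results are asymptotic and local. A learner may do better at the base problem alone by accepting bias nearby. The learners in our upper bounds use tables computed from the base problem, as the local minimax formulation permits. We make no claim about constant-stepsize behavior.

## 6 Conclusions and future work

In the local problem studied here, a small learner must pay for the follow-on trace itself, while a learner that can store a table pays only for its conditional mean. When the trace has finite variance, centering is optimal for the small learner. When the variance is infinite and the noise is nondegenerate, no small auxiliary recursion restores the $1/T$ rate.

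Two questions remain open. One is the efficiency constant for memory between $N/\log^2N$ and $N\log T$. The other is how the bound changes when the learner must also estimate the behavior policy.

## Appendix A. Proof of Theorem 4

### A.1 Tools

**Bounded memory.** Suppose $\mathbb Ee^{\langle\lambda,\xi-\mathbb E\xi\rangle}\le e^{|\lambda|^2/2}$ for all $\lambda$, and $M$ takes at most $2^m$ values. Then
$$\mathbb E\big|\mathbb E[\xi\mid M]-\mathbb E\xi\big|^2\le2m.\tag{5}$$
Indeed, if a value of $M$ has probability $P$ and shifts the mean by $a$, Jensen's inequality with $\lambda=a$ gives $|a|^2\le2\ln(1/P)$. Averaging gives twice the entropy of $M$. Independent fair signs satisfy the hypothesis.

**Occupancy.** Throw balls independently into bins, possibly with different distributions. The indicators $\xi_i$ that given disjoint sets of bins are hit are negatively associated (Dubhashi and Ranjan, 1998). Thus, for coefficients of one sign, the variance and moment generating function of $\sum x_i\xi_i$ are at most their values under independence. Splitting the coefficients by sign gives
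$$\operatorname{Var}\Big(\sum x_i\xi_i\Big)\le2\sum x_i^2\,\mathbb E\xi_i .\tag{6}$$
The same splitting, with Cauchy–Schwarz and Hoeffding's lemma, shows that $\xi$ satisfies the hypothesis of (5).

**Quadratic forms.** If $0\preceq G\preceq I$ is fixed and $\kappa$ is a sign vector with law $P$, then
$$\mathbb E\,\kappa^\top G\kappa\le2\operatorname{tr}G+4\,\mathrm{KL}(P\,\|\,\mathrm{Unif}).\tag{7}$$
For uniform signs, Gaussian linearization gives $\mathbb Ee^{\kappa^\top G\kappa/4}\le\det(I-G/2)^{-1/2}\le e^{\operatorname{tr}G/2}$. The variational formula for relative entropy then gives (7).

### A.2 A switching lemma

Call the elements of $\mathcal Z\times[K]$ *cells*. Each item $i=1,\dots,n$ consists of two $B$-tuples of cells, $U_i^+$ and $U_i^-$. Their $\mathcal Z$-coordinates are fixed. Their $[K]$-coordinates, called *indices*, are independent and uniform.

Let the $\sigma_i$ be fair signs, with the signs, the indices and $\Pi$ mutually independent. Let $M_0$ be a function of $\Pi$, and let $M_i$ be a function of $M_{i-1}$ and $\Pi(U_i^{\sigma_i})$. Each $M_i$ takes at most $2^m$ values.

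**Lemma 5.** For fixed $|c_i|\le1$ and $\Sigma=\sum_ic_i\sigma_i$,
$$\big\|\mathbb E[\Sigma\mid\Pi,M_n]\big\|_2^2\le CB^2m(1+n/K)\log^2(2K).$$

*Proof.* If $K<2B$, the trivial bound $n$ suffices, so assume $K\ge2B$. Let $U_i$ be the set of cells of item $i$. Call $i$ *isolated* in an interval $J$ if its $2B$ cells are distinct and occur in no other item of $J$. Let $\Sigma_J$ be the sum of $c_i\sigma_i$ over those items. Write $I_J$ and $\sigma_J$ for the indices and signs in $J$.

**Step 1: one interval.** Let $M,M'$ be the memory states before and after $J$, and put $a_i=\mathbb E[\sigma_i\mid\Pi,M,M',I_J]$. We claim that for weights $|\lambda_i|\le1$ determined by $I_J$,
$$\mathbb E\sum_{i\text{ isolated}}a_i^2\le2m,\qquad \mathbb E\Big(\sum_{i\text{ isolated}}\lambda_ia_i\Big)^2\le8m.\tag{8}$$

Condition on $I_J$, which is independent of $(\Pi,M)$. Exchanging the two tuples of an isolated item permutes the cells. These exchanges commute and generate a group that acts freely on bijections. Choose a representative $\Pi_0$ of each orbit. Then $\Pi$ corresponds to a pair $(\Pi_0,\kappa)$, where $\kappa$ is a uniform sign vector independent of $\Pi_0$, and
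$$\Pi(U_i^{\sigma_i})=\Pi_0(U_i^{\sigma_i\kappa_i})\quad\text{for isolated }i.$$
On the other items, $\Pi$ and $\Pi_0$ agree.

Put $\sigma_i'=\sigma_i\kappa_i$ for isolated items and $\sigma'_i=\sigma_i$ otherwise. The vector $\sigma'$ is uniform and independent of $(\Pi,M)$, and $M'$ is a function of $(\Pi_0,M,\sigma')$. Therefore, for isolated $i$,
$$a_i=\kappa_i\alpha_i,\qquad \alpha_i=\mathbb E[\sigma_i'\mid\Pi_0,M,M'],$$
and $\alpha$ is independent of $\kappa$ given $(\Pi_0,M)$. The first claim follows from (5).

Let $G$ be the second-moment matrix of $(\lambda_i\alpha_i)_i$ given $(\Pi_0,M)$. Jensen's inequality gives $G\preceq I$, and (5) gives $\operatorname{tr}G\le2m$. The second expectation in (8) equals $\mathbb E\kappa^\top G\kappa$. Apply (7) given $(\Pi_0,M)$. The average relative entropy is the mutual information between $\kappa$ and $M$ given $\Pi_0$, which is at most $m$. This proves (8).

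**Step 2: merging two intervals.** Let $J$ consist of consecutive intervals $J_1,J_2$ of length $L$. Let $M,M',M''$ be the states at its start, middle and end. Write
$$\Sigma_{J_1}+\Sigma_{J_2}-\Sigma_J=E_1+E_2 .$$
Here $E_1$ sums $c_i\sigma_i$ over the items isolated in $J_1$ whose cells are hit by $J_2$, and $E_2$ is defined symmetrically. Let $h_\ell(U)$ be the probability that $J_\ell$ hits a fixed set $U$. For $|U|\le2B$, it is at most $h=\min(1,4B^2L/K)$.

For $E_1$, condition on $(\Pi,M,M',I_J,\sigma_{J_2})$, which determines $M''$. The conditional mean is $\sum c_ia_i\xi_i$. The sum is over items isolated in $J_1$, the $a_i$ come from Step 1 for $J_1$, and $\xi_i$ indicates that $J_2$ hits $U_i$. These sets are disjoint. By (6) and (8), the second moment is at most
$$\mathbb E\Big(\sum c_ih_2(U_i)a_i\Big)^2+2h\,\mathbb E\sum a_i^2\le12hm .$$

For $E_2$, split each hit indicator into $h_1(U_i)$ and a remainder. Condition the first part on $(\Pi,M,M',M'',I_{J_2})$. By (8) for $J_2$, the result has second moment at most $8h^2m$.

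Condition the remainder on $(\Pi,M,M',I_{J_2},\sigma_{J_2})$. This gives
$$\sum_{i\text{ isolated in }J_2}c_i\sigma_i\Delta(U_i),\qquad \Delta(U)=\mathbb P(J_1\text{ hits }U\mid\Pi,M,M')-h_1(U).$$
The signs are independent of their coefficients. The second moment is therefore at most $\sum_{i\in J_2}\mathbb E[\Delta(U_i)^2\mid |U_i|=2B]$.

To bound one term, take $\lfloor K/2B\rfloor$ disjoint sets with the same $\mathcal Z$-coordinates as item $i$. Apply an independent uniform permutation to the indices of each $z\in\mathcal Z$. The sets remain disjoint, and each has the law of $U_i$ given $|U_i|=2B$. Apply (5) to their hit indicators, given the sets and $(\Pi,M)$. It shows that each term is at most $2m/\lfloor K/2B\rfloor\le8Bm/K$.

Each conditioning above refines $(\Pi,M,M'')$. Jensen's and Minkowski's inequalities give
$$\big\|\mathbb E[E_1+E_2\mid\Pi,M,M'']\big\|_2^2\le CB^2Lm/K.\tag{9}$$

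**Step 3: summing over intervals.** Partition the items into intervals, and let $E_J$ be a mean-zero function of $(I_J,\sigma_J)$. Given $\Pi$ and all boundary states, the law of the data in $J$ depends only on $\Pi$ and its own boundary states $M_{J-},M_{J+}$. The variables $\mathbb E[E_J\mid\Pi,M_{J-},M_{J+}]$ are martingale differences, because the data in $J$ are independent of $\Pi$ and of earlier states. Hence
$$\Big\|\mathbb E\Big[\sum_JE_J\,\Big|\,\Pi,M_n\Big]\Big\|_2^2\le\sum_J\big\|\mathbb E[E_J\mid\Pi,M_{J-},M_{J+}]\big\|_2^2.\tag{10}$$

Let $L_*$ be the largest power of two not exceeding $K$. Append fewer than $K$ ignored items with $c_i=0$, so that $L_*$ divides the number of items. Telescope $\Sigma$ over the dyadic partitions with lengths $1,2,\dots,L_*$. There are three kinds of terms.

- Items with an internal repeated cell contribute second moment at most $2B^2n/K$.
- Each merging level contributes squared norm at most $CB^2m(1+n/K)$, by (9) and (10).
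- The last level, $\sum_{|J|=L_*}\Sigma_J$, contributes at most $16m(1+n/K)$, by (8) and (10).

Minkowski's inequality over at most $2+\log_2K$ terms completes the proof. ∎

### A.3 Conclusion of the proof

Let $\mathcal O=(O_{0:T},Z_0,Z_B,\dots,Z_T)$, and let $\dot\ell$ be the score of the complete chain. The score of any observation is the conditional mean of $\dot\ell$. By Jensen's inequality and orthogonality,
$$\mathcal I(\Pi,M_T)\le\mathcal I(\mathcal O)+\big\|\mathbb E\big[\dot\ell-\mathbb E[\dot\ell\mid\mathcal O]\,\big|\,\mathcal O,\Pi,M_T\big]\big\|_2^2 .$$

Given $\mathcal O$, the hidden paths in the $n=T/B$ blocks are independent. Moreover $\dot\ell=\sum_i\ell_i$, where $\ell_i$ is a function of the path in block $i$ and $|\ell_i|\le\Lambda B$. Generate that path by drawing two independent copies $z_i^+,z_i^-$, each with its own indices, and choosing one with a fair sign $\sigma_i$.

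Set $c_i=\ell_i(z_i^+)-\ell_i(z_i^-)$. Averaging $c_i\sigma_i$ over the unused copy gives $\ell_i-\mathbb E[\ell_i\mid\mathcal O]$. We may therefore replace $\dot\ell-\mathbb E[\dot\ell\mid\mathcal O]$ by $\sum c_i\sigma_i$ in the last display. Conditioning also on $I_0$ and all the $z_i^\pm$ can only increase the norm. Lemma 5, rescaled for $|c_i|\le2\Lambda B$, now gives Theorem 4. ∎

## Appendix B. Proof of Theorem 2

### B.1 The van Trees inequality and the derivative of the target

We use the van Trees inequality in the following form (Gill and Levit, 1995). Consider a finite experiment whose probabilities are smooth in $\tau$ and have fixed support, with information $\mathcal I_\tau$ and a smooth target $\psi_\tau$. Let $\lambda$ be a smooth density on $[-\tau_0,\tau_0]$ that vanishes at the endpoints and has $\int\lambda'^2/\lambda<\infty$. Every estimator satisfies
$$\int\mathbb E_\tau(\hat\psi-\psi_\tau)^2\lambda\,d\tau\ \ge\ \frac{\big(\int\psi_\tau'\lambda\big)^2}{\int\mathcal I_\tau\lambda+\int\lambda'^2/\lambda}.\tag{11}$$
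Since we bound a Bayes risk, we may fix the learner's seed.

Consider a smooth finite ergodic family in which $(R_{t+1},S_{t+1})$, given the full state and action, has law $p\cdot(1+\tau v_t)$. Here $v_t$ is a function of the full state, action and outcome, with mean zero under $p$. We claim that, with $D_t$ formed from $g^*$,
$$\psi'_0=\mathbb E_0[v_tD_t].\tag{12}$$

Taking stationary expectations in (1), with the base tables, gives $\Psi_\tau(g)-\Psi(g)=\mathbb E_\tau D_t$. The variable $D_t$ has conditional mean zero under $p$ and is affine in $F_t$. The stationary and emphatic state weights are continuous in $\tau$. Hence $\mathbb E_\tau D_t=\tau\mathbb E_0[v_tD_t]+o(\tau)$. Finally, $\theta^*_\tau-\theta^*=\mathbf A_\tau^{-1}\Psi_\tau(\phi_t\delta_t)$ and $\Psi(\phi_t\delta_t)=0$, which gives (12).

Now take $v_t=\bar F(S_t)\rho_t\varepsilon_t+\zeta_t$, with independent uniform labels. At $\tau=0$, both $\psi_0'$ and the information per step equal $V_{\rm state}$. In (11), let $T\to\infty$ and then $\tau_0\to0$. This proves the lower bound in part 3.

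### B.2 The lower bound for limited memory

Assume $V_{\rm trace}>0$, since otherwise there is nothing to prove.

**A hidden register.** Fix $k$ with $k+1$ a power of two. Let $\mathcal Z=\{0,\dots,k\}\times\{\pm1\}$ and $\beta=\eta/(3\max\rho)$. From $z=(j,\xi)$, after action $a$ in state $s$, the register moves to $(j',\xi')$ with probability
$$\frac{1+\beta\xi'\big(\mathbf 1\{j'=0\}+\rho(s,a)\,\xi\,\mathbf 1\{j'=j+1\}\big)}{2(k+1)}.$$
Put $e_i(j,\xi)=\xi\mathbf 1\{j=i\}$ and $\beta_1=\beta/(k+1)$. The transition operator sends $e_0$ to the constant $\beta_1$, and sends $e_{i+1}$ to $\beta_1\rho(s,a)e_i$. Its range lies in the span of $1,e_0,\dots,e_{k-1}$.

Drive the register by a fixed state–action sequence. The preceding facts imply that it forgets its starting value exactly after $k+1$ steps. They also give
$$\mathbb E\,\chi(Z_t)=F_t^{(k)}\quad(t\ge k+1),\qquad\text{where }\chi=\sum_{i=0}^k\gamma^i\beta_1^{-i-1}e_i .\tag{13}$$

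**The family.** Draw $(R_{t+1},S_{t+1})$ from $p\cdot(1+\tau v_t)$, where
$$v_t=\chi(Z_t)\rho_t\varepsilon_t+\zeta_t ,$$
and draw $Z_{t+1}$ conditionally independently by the register rule. Choose $\tau_0$ so that $\tau_0\|v\|_\infty\le\eta/3$.

The hypothesis of part 1 forces $N\to\infty$, so $K=N/|\mathcal Z|$ is eventually an integer. Set $Y_t=\Pi(Z_t,I_t)$, with $Z_0$ uniform. For every $\Pi$ and $|\tau|\le\tau_0$, this is an MDP satisfying (4). Its target $\psi_\tau$ is determined by the $(S,Z)$ process, so it does not depend on $\Pi$ or $K$.

Let $D_t^{(k)}=F_t^{(k)}\rho_t\varepsilon_t+\zeta_t$ and $V_k=\mathbb E(D_t^{(k)})^2$. At $\tau=0$ the register does not affect the base trajectory. By (12) and (13),
$$\psi_0'=\mathbb E[D_t^{(k)}D_t]\ge V_k-O(\gamma^k).\tag{14}$$
The inequality uses $(F_t-F_t^{(k)})F_t^{(k)}\ge0$ and $\mathbb E(F_t-F^{(k)}_t)=O(\gamma^k)$. Monotone convergence for the quadratic term and dominated convergence for the cross term show that $V_k\to V_{\rm trace}$, even when the limit is infinite.

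**The information.** Fix $B>2k+2$. Apply Theorem 4 with $O_t=(A_{t-1},R_t,S_t)$, appending ignored steps if $B$ does not divide $T$. Since $N\le T$ eventually and $m\log^2N/N\to0$, its last term is $o(T)$, uniformly in $|\tau|\le\tau_0$.

The record $\mathcal O$ is Markov from block to block. By the chain rule and ergodicity, $\mathcal I(\mathcal O)/T$ converges boundedly to $\iota_B(\tau)/B$. Here $\iota_B(\tau)$ is the information in one block given its initial pair $(S_0,Z_0)$, averaged over the stationary law. It is continuous in $\tau$.

At $\tau=0$, the block score is
$$\sum_{t=0}^{B-1}\Big(\mathbb E[\chi(Z_t)\mid O_{0:B},Z_0,Z_B]\,\rho_t\varepsilon_t+\zeta_t\Big).$$
For $k+1\le t\le B-k-1$, exact forgetting and (13) make the summand equal to $D_t^{(k)}$. These are martingale differences of variance $V_k$. The other summands number at most $2k+2$ and are bounded independently of $B$. Thus
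$$\sqrt{\iota_B(0)}\le\sqrt{BV_k}+O_{k,\eta}(1).$$

Apply (11) to the experiment $(\Pi,M_T)$. Let $T\to\infty$, then $\tau_0\to0$, and then $B\to\infty$. For large $k$ this gives $\underline V(\eta)\ge(\psi_0')^2/V_k$. Letting $k\to\infty$ and using (14) proves part 1.

### B.3 Uniform estimates in the neighborhood

Tildes denote quantities of an environment $\tilde p\in\mathcal M(N,\eta)$, defined on its full state space. Constants below depend only on the base problem and the cumulant.

Choose $t_0$ with $P_\mu^{t_0}>0$. By (4), every entry of $\tilde P_\mu^{t_0}$ is at least $c/N$ for some $c>0$. All the behavior chains therefore mix geometrically at a common rate.

The marginal law of $S_t$ evolves by $P_\mu$ up to an $O(\eta)$ error of total mass zero. It thus stays within $O(\eta)$ of $d_\mu$. One further application of (4) gives
$$\tilde d_\mu(s,y)=(1+O(\eta))\,d_\mu(s)/N.\tag{15}$$
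The base tables solve the Bellman and Poisson equations of $\tilde p$ up to $O(\eta)$. By contraction and uniform mixing, with a suitable additive constant in $\tilde w$,
$$\|\tilde Q-Q\|_\infty+|\tilde\Psi(g)-\Psi(g)|+\|\tilde w-w\|_\infty=O(\eta).\tag{16}$$
We write $V_{\rm trace}(g)$ and $V_{\rm state}(g)$ for the variances of a general cumulant.

### B.4 The centered trace estimator

Assume $\mathbb EF_t^2<\infty$. Define
$$P_2(s,s')=\sum_{a,r}\mu(a\mid s)\rho(s,a)^2p(r,s'\mid s,a).$$
Since $\mathbb EF_t^2\ge\sum_j\gamma^{2j}d_\mu^\top P_2^j\mathbf 1$ and $d_\mu>0$, the spectral radius of $\gamma^2P_2$ is below one. In $\tilde p$, the second moment of the $j$-th trace term is at most $(1+\eta)^j\gamma^{2j}\|P_2^j\mathbf 1\|_\infty$. Hence, for some $\lambda_1<1$ and all small $\eta$,
$$\|F_t\|_2=O(1),\qquad\|F_t-F_t^{(k)}\|_2=O(\lambda_1^k),\tag{17}$$
uniformly in $t$, $N$ and $\tilde p$.

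Apply (1) with the tables of $\tilde p$. The error of (2) is
$$\frac1T\sum_{t<T}\big(\tilde D_t+\tilde\Omega_t-\Omega_t\big)+\frac{\tilde H_0-\tilde H_T}T .$$
The summands are martingale differences. By (16), each differs from $D_t$ by $O(\eta)F_t$. For fixed $k$ and all $t\ge k$, the second moment of $D_t^{(k)}$ is within $O_k(\eta)$ of its base value. Combining these facts with (17), and letting $k\to\infty$ last, gives
$$\limsup_{\eta\downarrow0}\limsup_{T\to\infty}\sup_{\tilde p}\ T\,\mathbb E\big(\widehat\Psi(g)-\tilde\Psi(g)\big)^2\le V_{\rm trace}(g).\tag{18}$$

To implement the estimator, truncate the trace at a sufficiently large multiple of $\log T$ and store that many recent state–action pairs. Round each summand to a multiple of $1/T$. By (17), the estimate changes by $O(1/T)$ in $L^2$. The summands are polynomially bounded in $T$, so $O(\log T)$ bits suffice.

### B.5 The tabular estimator

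No moment condition on the trace is needed here. The first $T_1=\lfloor\eta T\rfloor$ steps are used for sampled value iteration on the full state space. The remaining steps are used for a doubly robust average, as in Kallus and Uehara (2022).

**First phase.** Let $j_*=\lceil\log T/\log(1/\gamma)\rceil$ and $n_j=\lceil c_1\gamma^{j_*-j}T_1/N\rceil$. Start from $Q_0=0$. Round $j\le j_*$ lasts $\lceil C_1N(n_j+\log T)\rceil$ steps. It sets $Q_j(x,a)$ to the average of $g_t+\gamma q_{j-1}(X_{t+1})$ over the first $n_j$ visits to $(x,a)$ in that round. Here $q_j$ is the $\pi$-average of $Q_j$.

In any $t_0+1$ consecutive steps, each pair is visited with conditional probability at least a constant times $1/N$. For large $C_1$, Chernoff's inequality shows that all required visits occur with probability $1-O(T^{-2})$. For small $c_1$, Assumption 2 ensures that the rounds eventually fit in $T_1$ steps. On failure the learner outputs the base value, at a cost of $O(T^{-2})$ in risk.

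We may therefore analyze the version that reads from independent, pre-drawn lists of transitions, one for each round and pair. Given earlier rounds, the sampling errors of round $j$ are independent across pairs, centered, and of variance $O(1/n_j)$. Let $\xi_j$ be their $\pi$-average. Then
$$q_{j_*}-\tilde q=\sum_j(\gamma\tilde P_\pi)^{j_*-j}\xi_j+O(1/T).$$
If $\|l\|_\infty\le1/N$, then (4) gives $\|l^\top\tilde P_\pi^i\|_\infty=O(1/N)$ for all $i$. Consequently,
$$\mathbb E\big(l^\top(q_{j_*}-\tilde q)\big)^2=O\Big(\sum_j\frac{\gamma^{2(j_*-j)}}{Nn_j}+\frac1{T^2}\Big)=O(1/T_1).\tag{19}$$
Hoeffding's inequality and the Bellman contraction also give
$$\mathbb E\|Q_{j_*}-\tilde Q\|_\infty^2=O(N\log T/T_1)\to0 .$$

**Second phase.** Let $\widehat\Psi(g)$ be the average, over $T_1\le t<T$, of
$$q_{j_*}(X_t)+\bar F(S_t)\rho_t\big(g_t+\gamma q_{j_*}(X_{t+1})-Q_{j_*}(X_t,A_t)\big)-\nu_t .$$
If the table were exact, this summand would equal
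$$\tilde\Psi(g)+\big(\bar F(S_t)\rho_t\tilde\varepsilon_t+\tilde\zeta_t+\tilde\nu_t-\nu_t\big)+\tilde w(X_t)-\tilde w(X_{t+1}).$$
The middle term is a martingale difference of variance $V_{\rm state}(g)+O(\eta)$.

The table error adds a function bounded by $O(\|Q_{j_*}-\tilde Q\|_\infty)$. Condition on the first phase and use uniform mixing. The average of this function differs from its stationary mean by $o(T^{-1/2})$ in $L^2$. That mean is $l^\top(q_{j_*}-\tilde q)$, where
$$l=\tilde d_\mu-(I-\gamma\tilde P_\pi^\top)(\bar F\tilde d_\mu).$$
By (4), (15) and the equation defining $f$, we have $\|l\|_\infty=O(\eta/N)$. By (19), this mean has second moment $O(\eta^2/T_1)=O(\eta/T)$.

Thus (18) holds for the tabular estimator, with $V_{\rm state}(g)$ on the right. Rounding to multiples of $1/T$ changes the estimate by $O(1/T)$. The tables and counters use $O(N\log T)$ bits.

### B.6 Conclusion of the proof

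Apply either estimator entrywise to estimate $\tilde{\mathbf A}$ and $\tilde{\mathbf v}=\tilde\Psi(\phi_t\delta_t)$. By (16), $\tilde{\mathbf v}=O(\eta)$, and every $\tilde{\mathbf A}$ lies in a Frobenius ball of radius $O(\eta)$ around $\mathbf A$. Project the matrix estimate onto this ball, which cannot increase its error. Call the results $\widehat{\mathbf A}$ and $\hat{\mathbf v}$. For small $\eta$, output
$$\hat\psi=u^\top\big(\theta^*+\widehat{\mathbf A}^{-1}\hat{\mathbf v}\big).$$
Since $\psi(\tilde p)=u^\top(\theta^*+\tilde{\mathbf A}^{-1}\tilde{\mathbf v})$,
$$\hat\psi-\psi(\tilde p)=u^\top\mathbf A^{-1}(\hat{\mathbf v}-\tilde{\mathbf v})+O(\eta)\big(|\hat{\mathbf v}-\tilde{\mathbf v}|+\|\widehat{\mathbf A}-\tilde{\mathbf A}\|\big).$$
Before rounding, both estimators are linear in the cumulant. The first term is therefore the estimation error for $g^*$. The second is $O(\eta/\sqrt T)$ in $L^2$ for large $T$. Sections B.4 and B.5 now give the upper bounds in parts 2 and 3. ∎
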